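# NON-PARAMETRIC FUNCTION ESTIMATION WITH POSITIVITY CONSTRAINTS: ONE CORRECTION FOR ALL $L_p$ LOSSES AND FOR LOSSES OF NEGATIVE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clipping and smoothing make an estimator obey order constraints, and Dechevsky and MacGibbon (1999) showed that its $L_p$ rates survive. Its rates in losses of negative order need not survive. We prove a stronger transfer theorem. Take any estimator and a set of constrained candidates of diameter $\tau$ in $B^{-a}_{\infty\infty}(\mathbb R^d)$. Then one constrained function is, up to a constant, as close as the estimator to every candidate in every $L_p$, $1\le p\le\infty$. It also attains the bounds interpolated between $\tau$ and these errors in Besov norms of order $-b$ and integrability $r$. This requires, with an arbitrary fixed margin, $0<b<3-1/r$ for one bound and $0<b<2-1/r$ for two. Neither upper limit can be raised in this inequality. For bounded, compactly supported densities we obtain one smooth probability density which inherits minimax $L_p$ rates over Besov balls of continuous functions and has the minimax exponent in these weak norms.

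**Mathematics Subject Classification:** Primary 62G07; Secondary 41A29, 46B70, 46E35

**Key Words and Phrases:** positivity constraint, Besov space of negative order, Wasserstein distance, $K$-functional, smooth truncation

## 1 Introduction

Our aim is to impose bounds $v\le f\le w$ on an arbitrary estimator $\hat f$ without choosing in advance between strong and weak error measures.

The main theorem of [Dechevsky *et al.* (1999)] concerns $\Phi_\varepsilon*\max\{v,\hat f\}$, where $\Phi_\varepsilon$ is an approximate identity. For small $\varepsilon$, its $L_p$ risk obeys the bound assumed for $\hat f$, up to a constant. Variable bounds are treated in [Dechevsky *et al.* (2009)]. Clipping has the merit of serving every $p$ at once (see also [Chen *et al.* (2021)]).

Clipping does, however, destroy cancellation. Let $f=v=0$ and $\hat f=\chi(x)\sin(x_1/\ell)$, with $\chi$ a smooth bump. In a Besov norm of order $-b$ the error of $\hat f$ is $O(\ell^b)$, whereas that of $\hat f_+$ does not tend to zero. Such norms govern distribution functions, smooth linear functionals and the Wasserstein distance. The demand that one estimator be good in both senses is that of [Bickel *et al.* (2003)].

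The other corrections known to us are tied to one metric. Those of [Gajek (1986)] and [Glad *et al.* (2003)] give a density with no larger $L_2$ error. For losses of negative order, [Uppal *et al.* (2019)] and [Niles-Weed *et al.* (2022)] project a wavelet estimator in the chosen loss, a step which carries no guarantee in $L_p$. Sets containing an element that minimizes all $L_p$ norms together are studied in [Kruglyak *et al.* (2016)] and [Kirisits *et al.* (2018)]. Their model case, the taut string, is a constraint of first order.

We show that one correction can keep all $L_p$ errors together with the weak errors of order up to $3-1/r$, or $2-1/r$ for two bounds, and that it cannot go further. No hypothesis is added on $\hat f$. The additional input is a confidence set in a weak norm, which the usual models supply without knowledge of the smoothness of $f$.

Section 2 states the general results and Section 3 applies them. Section 4 contains the proofs, with the sources of the techniques used, and Section 5 discusses limitations. Notation and standard facts are collected in Appendix 0.

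## 2 A general result about simultaneous constrained estimation

Let $v$ be locally integrable on $\mathbb R^d$. Let either $w\equiv+\infty$, in which case $m:=2$, or $w\ge v$ be locally integrable, in which case $m:=1$. Put
$$\mathcal C=\{f\in L_1+L_\infty:\ v\le f\le w\ \text{a.e.}\}.$$
Fix $a>0$ and $\kappa>0$, and write $Z=B^{-a}_{\infty\infty}$. For $0<\theta\le1$ and $1\le p\le\infty$ let
$$b=\theta a,\qquad \frac1r=\frac{1-\theta}{p},\qquad X_{\theta p}=\begin{cases}B^{-b}_{rr},&p>1,\\ B^{-b}_{r\infty},&p=1.\end{cases}$$

**Definition 1.** *The pair $(\theta,p)$ is admissible if $\kappa\le b\le m+1-1/r-\kappa$.*

**Theorem 1.** *Let $g\in L_1+L_\infty$ and $0<\tau<\infty$. Let $\mathcal S\subset\mathcal C$ be non-empty, with $\|f-f'\|_Z\le\tau$ for all $f,f'\in\mathcal S$.*

*Then there exists $h\in\mathcal C$ such that, for every $f\in\mathcal S$,*
$$\|h-f\|_p\le C\,\|g-f\|_p\qquad\text{for all }1\le p\le\infty,\tag{1}$$
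$$\|h-f\|_{X_{\theta p}}\le C_{\theta p}\,\tau^\theta\,\|g-f\|_p^{1-\theta}\qquad\text{for all admissible }(\theta,p).\tag{2}$$
*Here $C$ depends only on $d,a,\kappa$, and $C_{\theta p}$ only on these and on $\theta,p$.*

For the statistical form, the observations take values in a standard Borel space and may have any joint law.

**Theorem 2.** *Assume that $v,w$ are constant and $0<\rho<\infty$. Let $\hat f$ be a Borel estimator with values in $L_1+L_\infty$. Let $\mathcal F\subset\mathcal C$ have $L_p$-diameter $\Delta_p$. Let $\mathcal S\subset\mathcal F$ be a data-dependent set with Borel graph and with $Z$-diameter at most $\tau$.*

*Then, for every $\varepsilon>0$, there is a $C^\infty$ estimator $\hat f^\sharp_\varepsilon$ obeying the bounds such that, for all $f\in\mathcal F$,*
$$E\|\hat f^\sharp_\varepsilon-f\|_p^\rho\le C\big(R_p+\omega_2(f;\varepsilon)_p^\rho\big),\qquad 1\le p\le\infty,\tag{3}$$
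$$E\|\hat f^\sharp_\varepsilon-f\|_{X_{\theta p}}^\rho\le C_{\theta p}\big(\tau^{\theta\rho}R_p^{1-\theta}+\Delta_r^\rho\,\pi+\omega_2(f;\varepsilon)_r^\rho\big),\qquad(\theta,p)\text{ admissible},\tag{4}$$
*where $\pi=P(f\notin\mathcal S)$ and $R_p=E\|\hat f-f\|_p^\rho+\Delta_p^\rho\pi$. The constants now depend also on $\rho$.*

**Remark 1.** In the limiting case $\tau=\infty$, $\mathcal S=\mathcal C$, we have $\pi=0$, and clipping gives (1) with $C=1$. Then (3) is the risk bound of Theorem 2.1 in [Dechevsky *et al.* (1999)], and (4) is void. For finite $\tau$ that bound is retained, up to the constant and the non-coverage term, and (4) is gained.

The upper limit on $b$ is necessary even if (1) is required for only two exponents.

**Theorem 3.** *Let $v\equiv0$, let $w\equiv\infty$ or $w\equiv1$, and let $1\le p_1<p_2\le\infty$. Assume either that $b>m+1-1/r$, or that $b=m+1-1/r$ with $\theta<1$ and $1<p<\infty$.*

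*Then, for every $C_0$, there are bounded, compactly supported functions $g$ and $f_1,f_2\in\mathcal C$ for which no $h\in\mathcal C$ satisfies*
$$\|h-f_i\|_{p_i}\le C_0\|g-f_i\|_{p_i}\quad(i=1,2),\qquad \|h-f_2\|_{X_{\theta p}}\le C_0\|f_1-f_2\|_Z^\theta\,\|g-f_2\|_p^{1-\theta}.\tag{5}$$

## 3 Applications

In this section $a=d/2$, $\kappa\le1/2$ and $N\ge3$. Constants may depend on all fixed parameters, but not on $N$ or $f$.

### 3.1 Density estimation and white noise

**Corollary 1.** *Let $X_1,\dots,X_N$ be i.i.d. with density $f\in\mathcal F$, the class of densities supported in $[0,1]^d$ and bounded by a known $B$. Let $\hat f$ be as in Theorem 2, $\varepsilon>0$, and $R_p=E\|\hat f-f\|_p^\rho+N^{-\rho}$.*

*Then there is one estimator $\tilde f$, always a $C^\infty$ probability density, which satisfies (3) for every $p$ and*
$$E\|\tilde f-f\|^\rho_{X_{\theta p}}\le C\Big[\Big(\frac{\ln N}{N}\Big)^{\theta\rho/2}R_p^{1-\theta}+\omega_2(f;\varepsilon)_r^\rho\Big]\tag{6}$$
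*for every pair admissible with $m=2$.*

**Corollary 2.** *Let $dY=f\,dx+N^{-1/2}dW$, where $f$ is supported in $[0,1]^d$, $|f|\le B$, and $f$ obeys constant bounds $v\le0\le w$. Then (3) and (6) hold, for the pairs admissible with the relevant $m$, for one $C^\infty$ estimator obeying the bounds.*

Every pair with $b\ge\kappa$ is admissible if $m=2$ and $d\le5$, or if $m=1$ and $d\le3$. In these cases $\theta=1$ gives the rate $(\ln N/N)^{1/2}$ in $Z$, apart from the smoothing term, however poor $\hat f$ is in that norm.

### 3.2 Asymptotic-minimax rates

Let $1\le p_0\le\infty$, $s>d/p_0$, $\mathcal W=\{f\in\mathcal F:\|f\|_{B^s_{p_0\infty}}\le L\}$, and
$$\gamma(b,r)=\min\Big\{\frac{s+b}{2s+d},\ \frac{s+b-d/p_0+d/r}{2(s-d/p_0)+d}\Big\}.$$
This is the exponent of the minimax lower bound for densities in a Besov ball under a loss of order $-b$ and integrability $r$ ([Uppal *et al.* (2019)], Theorem 4). For $b=0$ it is the familiar exponent of [Delyon *et al.* (1996)] and [Lepski *et al.* (1997)].

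**Corollary 3.** *In Corollary 1 take $\varepsilon=e^{-N}$. The following statements hold uniformly on each $\mathcal W$, with the same $\tilde f$.*

*(A) For every $p$, the $L_p$ risk of $\tilde f$ is at most $CR_p$.*

*(B) If the $L_p$ risk of $\hat f$ is $O(N^{-\rho\gamma(0,p)})$ up to logarithmic factors and $(\theta,p)$ is admissible, then the $X_{\theta p}$ risk of $\tilde f$ is $O(N^{-\rho\gamma(b,r)})$ up to logarithmic factors.*

*(C) If $d\ge3$ and $R_1=O(N^{-\rho s/(2s+d)})$, then the Wasserstein distance satisfies*
$$E\,W_1(\tilde f,f)^\rho\le C(\ln N)^{\rho/d}N^{-\rho(s+1)/(2s+d)}.$$

No positive lower bound on $f$ is assumed.

## 4 Proofs

### 4.1 Preliminary lemmata

Unless otherwise indicated, $C$ and $c$ depend only on $d,a,\kappa$. Fix an integer $M\ge3$ with $M>a$.

Let $\mathcal D_j$, $j\ge0$, be the dyadic cubes of side $2^{-j}$. A cube $Q$ has side $\ell_Q$, centre $x_Q$ and concentric dilates $2Q,3Q,\dots$ For $Q\in\mathcal D_j$, let $Q^{(i)}$ be its ancestor in $\mathcal D_{(j-i)_+}$. The norm
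$$\|u\|_Q=\sum_{|\nu|\le M}\frac{\ell_Q^{|\nu|}}{\nu!}\sup_{3Q}|\partial^\nu u|$$
is submultiplicative. For smooth $u$ supported in $3Q$ we have $\|u\|_{B^a_{11}}\le C\ell_Q^{d-a}\|u\|_Q$, and hence
$$\Big|\int eu\Big|\le C\ell_Q^{d-a}\|e\|_Z\|u\|_Q.\tag{7}$$
By translating and dilating fixed smooth functions, choose partitions of unity $(\chi_Q)_{Q\in\mathcal D_j}$ with $0\le\chi_Q\le1_{2Q}$, and bumps $1_{2Q}\le\beta_Q\le1_{3Q}$.

Let $\operatorname{osc}^n_Qu$ be the least mean of $|u-P|$ over $5Q$ among polynomials of degree at most $n$, and let $P_Q$ be a minimizer. For $Q\in\mathcal D_0$ we allow only $P_Q=0$. By equivalence of norms on polynomials,
$$\sup_{5Q}|P_Q-P_R|\le C_i\operatorname{osc}^n_Ru,\qquad R=Q^{(i)}.\tag{8}$$
By Chebyshev's inequality,
$$|u-P_Q|\le40^d\operatorname{osc}^n_Qu\quad\text{on }5Q,\text{ outside a set of measure at most }8^{-d}|Q|.\tag{9}$$
For continuous, compactly supported $y\ge0$ we use local quantiles, as in [Strömberg (1979)]:
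$$t_Q(y)=\min\{t\ge0:\ |\{y>t\}\cap3Q|\le8^{-d}|Q|\}.$$
Vitali's covering lemma gives
$$\Big|\bigcup\{3Q:\ t_Q(y)>t\}\Big|\le C\,|\{y>t\}|.\tag{10}$$

Finally, fix a non-empty set $\mathcal K\subset L_1+L_\infty$ and put
$$\Psi(t)=\inf_{e\in\mathcal K}K(t,e),\qquad I_p=\|\Psi'\|_{L_p(0,\infty)},\qquad\sigma(\psi)=\int_0^\infty\Psi(|\{|\psi|>t\}|)\,dt.$$
The function $\Psi$ is concave and non-decreasing, with $\Psi(0+)=0$. By (A3), $\sigma$ is monotone and subadditive, and
$$\sigma(\psi)\le I_p\|\psi\|_{p'},\qquad I_p\le\|e\|_p\quad(e\in\mathcal K).\tag{11}$$

The first lemma is a summed form of the cut-off construction of [Harvey *et al.* (1970)].

**Lemma 1.** *Let $Q_1,\dots,Q_n$ be distinct cubes of side at least $\ell_R$, and let $\pi_i=\beta_{Q_i}\prod_{l<i}(1-\beta_{Q_l})$. Then $\sum_i\|\pi_i\|_R\le C$.*

*Proof.* Put $y_i=\beta_{Q_i}(x_R)$ and $\nu_i=\|\beta_{Q_i}-y_i\|_R$. Then $\nu_i\le C\ell_R/\ell_{Q_i}$, and $\nu_i=0$ unless $3Q_i$ meets $3R$. So $\sum\nu_i\le C$. The products $z_i=\prod_{l<i}(1-y_l+\nu_l)$ are therefore bounded, and
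$$\|\pi_i\|_R\le(y_i+\nu_i)z_i=z_i-z_{i+1}+2\nu_iz_i.$$
Sum over $i$. □

**Lemma 2.** *If $\mathcal K$ has $Z$-diameter at most $\tau$, then for $e_0\in\mathcal K$ and $\phi\in C_0^\infty$,*
$$\int e_0\phi\le C\tau\|\phi\|_{B^a_{11}}+C\sigma(\phi).$$

*Proof.* Use degree $M$ and $t_Q=t_Q(|\phi|)$. By (9), $|P_Q|\le t_Q+40^d\operatorname{osc}_Q^M\phi$ on half of $3Q$. By Remez's inequality the same bound, times $C$, holds on $5Q$. Put $\tilde P_Q=P_Q$ if $\operatorname{osc}^M_Q\phi\le t_Q$, and $\tilde P_Q=0$ otherwise. In both cases $|\tilde P_Q|\le Ct_Q$ on $5Q$, and the mean of $|\phi-\tilde P_Q|$ there is at most $C\operatorname{osc}_Q^M\phi$.

Let $\phi^j=\sum_{Q\in\mathcal D_j}\chi_Q\tilde P_Q$ and $\delta_j=\phi^j-\phi^{j-1}$. Then $\phi^0=0$, and $\phi=\sum_{j\ge1}\delta_j$ with $\sum\|\delta_j\|_\infty<\infty$. For $R\in\mathcal D_j$, the norm $\|\delta_j\|_R$ is at most $C$ times the mean of $|\phi-P|$ on $17R$, for any $P$ of degree at most $M$ (with $P=0$ if $j=1$). Thus (A2) gives
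$$\sum_{j}\sum_{R\in\mathcal D_j}\ell_R^{d-a}\|\delta_j\|_R\le C\|\phi\|_{B^a_{11}}.\tag{12}$$

For $k\in\mathbb Z$, let $\Pi_{jk}$ be the product of $1-\beta_Q$ over the cubes with $\ell_Q\ge2^{-j}$ and $t_Q>2^k$. Put $H_k=\sum_j\delta_j\Pi_{jk}$. The factor $\Pi_{jk}\in[0,1]$ decreases in $j$, and $|\phi^j|\le C2^k$ wherever $\Pi_{jk}\ne0$. Summation by parts gives $|H_k|\le C2^k$. Also $H_k=\phi$ for large $k$.

Hence $\phi=\sum_k\phi_k$, where $\phi_k=H_k-H_{k-1}$. By (10), $\phi_k$ vanishes outside a set of measure $n_k=C|\{|\phi|>2^{k-1}\}|$. For every $e\in\mathcal K$, (7) applied to $e_0-e$ gives
$$\int e_0\phi_k\le C\tau\sum_j\sum_{R\in\mathcal D_j}\ell_R^{d-a}\|\delta_j\|_R\,\|\Pi_{jk}-\Pi_{j,k-1}\|_R+C2^kK(n_k,e).$$
Take the infimum over $e$ separately for each $k$, and sum. The last terms total at most $C\sigma(\phi)$. Lemma 1, with the cubes ordered by decreasing $t_Q$, gives $\sum_k\|\Pi_{jk}-\Pi_{j,k-1}\|_R\le C$. Now use (12). □

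For the rest of this subsection assume $\Psi\not\equiv0$. We combine all admissible losses into one functional on non-negative sequences $\lambda=(\lambda_Q)$.

Let $\iota=(\theta,p)$ run over the admissible pairs with $I_p^{1-\theta}<\infty$. Write $q=r'$, and let $\bar q=q$ if $p>1$ and $\bar q=1$ if $p=1$. Then $X_{\theta p}$ is the dual of $B^b_{q\bar q}$, and
$$\kappa\le b\le m+1/q-\kappa\le3-\kappa.\tag{13}$$
With $\lambda_j=\sum_{Q\in\mathcal D_j}\lambda_Q1_Q$, define
$$\|\lambda\|_\iota=\big\|(2^{jb}\|\lambda_j\|_q)_{j\ge0}\big\|_{\ell_{\bar q}},\qquad[\lambda]=\inf\Big\{\sum_\iota c_\iota\tau^\theta I_p^{1-\theta}\|\lambda^\iota\|_\iota:\ \lambda\le\sum_\iota\lambda^\iota\Big\}.$$
The sums over $\iota$ are finite, and $c_\iota=c(d,a,\theta,p)$ is fixed in Lemma 3.

If a positive linear operator has norm at most $C$ for every $\|\cdot\|_\iota$, it increases $[\,\cdot\,]$ by at most the factor $C$. This applies to $\lambda\mapsto(\lambda_{Q^{(i)}})$, with a constant depending on $i$.

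It also gives an *absorption rule*. Suppose that $\lambda\le L\lambda+\lambda'$, where $L$ is positive and linear, has all these norms at most $1/2$, and $(L\lambda)_Q$ involves only strict ancestors of $Q$. Then $\lambda\le\sum_nL^n\lambda'$, so $[\lambda]\le2[\lambda']$.

**Lemma 3.** *For a set $T$ of cubes let*
$$\operatorname{cost}(\lambda,T)=\tau\sum_{Q\in T}\ell_Q^{d-a}\lambda_Q+\sigma(D),\qquad D=\sum_{Q\notin T}\lambda_Q1_{3Q}.$$
*For suitable $c_\iota$, we have $\inf_T\operatorname{cost}(\lambda,T)\le2[\lambda]$.*

*Proof.* First fix $\iota$ and let $\|\lambda\|_\iota=1$. Using (11), we find $T$ of cost at most $c_\iota\tau^\theta I_p^{1-\theta}$.

If $\theta=1$, take all cubes. If $\theta<1$ and $p=\infty$, take the levels with $\tau2^{ja}\le I_\infty$. Level $j$ then costs at most $3^d\min\{\tau2^{ja},I_\infty\}\|\lambda_j\|_1$, which suffices.

If $\theta<1$ and $p=1$, then $q=1/\theta$. Take those $Q\in\mathcal D_j$ with $\lambda_Q>y_j:=(\tau2^{ja}/I_1)^\theta\|\lambda_j\|_q$. A non-zero level costs at most
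$$\tau2^{ja}y_j^{1-q}\|\lambda_j\|_q^q+3^dI_1y_j=(1+3^d)\tau^\theta I_1^{1-\theta}2^{jb}\|\lambda_j\|_q.$$

In the remaining case $q=p/(p-1+\theta)$. Take those $Q\in\mathcal D_j$ with $\lambda_Q>y2^{ja(p-1)}$, where $y=(\tau/I_p)^{p-1+\theta}$. Since $1-(p-1)(q-1)=\theta q$, the first part of the cost is at most $\tau y^{1-q}$. The function $\Gamma=\sup_Q\ell_Q^{-b}\lambda_Q1_{3Q}$ has $\|\Gamma\|_q^q\le3^d$, and two geometric sums give
$$D\le3^d\sum_j\min\{y2^{ja(p-1)},2^{-jb}\Gamma\}\le3^d\Big(\frac1{1-2^{-a(p-1)}}+\frac1{1-2^{-b}}\Big)y^{1-q/p'}\Gamma^{q/p'}.$$
Both $\tau y^{1-q}$ and $I_py^{1-q/p'}$ equal $\tau^\theta I_p^{1-\theta}$. This determines $c_\iota$.

Now let $\lambda\le\sum\lambda^\iota$. Let $\lambda'$ be the sum of the selected parts of the $\lambda^\iota$, and $\lambda''$ the sum of the other parts. Take $T=\{\lambda'\ge\lambda''\}$. Then $\lambda\le2\lambda'$ on $T$ and $\lambda\le2\lambda''$ elsewhere. □

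The next lemma is where the limit on $b$ enters. For a polynomial $P$ of degree at most two and a cube $Q$, write $s_i=\ell_Q^i|\nabla^iP(x_Q)|$, $i=0,1,2$, using the operator norm for the Hessian.

**Lemma 4.** *Let $n\in\{m,2\}$ and $\Lambda\ge10d$. For $P$ of degree at most $n$ put $o_Q(P)=(\Lambda s_n-s_{n-1})_+$. For $u\in L^\infty_c$ let $o_Q=o_Q(P_Q)$. Then $[o]\le C_\Lambda[\operatorname{osc}^nu]$.*

*Proof.* Let $A=2^i\ge4$, $Q\in\mathcal D_j$ and $R=Q^{(i)}$. By (8),
$$o_Q\le o_Q(P_R)+C_{A,\Lambda}\operatorname{osc}^n_Ru.$$
If $j\le i$, then $P_R=0$. Let $j>i$, and put $H=|\nabla^nP_R|$. If $o_Q(P_R)>0$, then
$$|\nabla^{n-1}P_R(x_Q)|<\Lambda\ell_QH.\tag{14}$$
In that case $|\nabla^{n-1}P_R(x_R)|\le(\Lambda/A+\sqrt d/2)\ell_RH\le\Lambda\ell_RH/2$. Hence $o_R\ge\Lambda\ell_R^nH/2$ and $o_Q(P_R)\le2A^{-n}o_R$.

Some component of the affine map $\nabla^{n-1}P_R$, along a unit vector, has gradient of length $H$. So (14) confines $x_Q$ to a slab of width $2\Lambda\ell_Q$, and the cubes satisfying (14) fill at most a fraction $C_d\Lambda/A$ of $R$.

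Define $(L\lambda)_Q=2A^{-n}\lambda_R$ if $j>i$ and (14) holds, and $(L\lambda)_Q=0$ otherwise. By (13), each norm of $L$ is at most
$$2A^{b-n}(C_d\Lambda/A)^{1/q}\le2C_d\Lambda A^{-\kappa}.$$
Choose $A$ large and apply the absorption rule. □

Part (A) below is a version of the theorem of [Bourdaud *et al.* (1991)] and [Oswald (1992)] on $|\phi|$. The majorant in part (B) is built level by level, as in [Ponce *et al.* (2018)], but here the size of its level sets must also be controlled.

**Lemma 5.** *Let $\phi\in C_0^\infty$.*

*(A) If $m=1$, then $[\operatorname{osc}^2\phi_+]\le C[\operatorname{osc}^1\phi]$.*

*(B) There is $\zeta\in L_c^\infty$ with $\zeta\ge\phi_+$, $\sigma(\zeta)\le C\sigma(\phi_+)$ and $[\operatorname{osc}^2\zeta]\le C[\operatorname{osc}^2\phi]$.*

*Proof.* Take $\Lambda=10d$.

(A) Use degree one. Either $(P_Q)_+$ is affine on $5Q$, or $P_Q$ changes sign there. In the second case $\sup_{5Q}|P_Q|\le5\sqrt d\,s_1\le o_Q$. Thus $\operatorname{osc}^2_Q\phi_+\le\operatorname{osc}_Q^1\phi+o_Q$, and Lemma 4 applies.

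(B) Use degree two and $t_Q=t_Q(\phi_+)$. For $t>0$ let $\mathcal Q_t$ be the family of maximal cubes with $t_Q>t$. It covers the open set $\{\phi>t\}$. List its cubes by non-increasing size, form the functions $\pi_{Q,t}$ of Lemma 1, and put
$$\zeta_t=\sum_{Q\in\mathcal Q_t}\pi_{Q,t}=1-\prod_{Q\in\mathcal Q_t}(1-\beta_Q),\qquad\zeta=\int_0^\infty\zeta_t\,dt.$$
Then $\zeta\in L_c^\infty$ and $\zeta\ge\phi_+$. By (10), $\sigma(\zeta)\le\int\sigma(\zeta_t)\,dt\le C\sigma(\phi_+)$.

Grouping by cubes gives $\zeta=\sum_Q\zeta_Q$, with $\zeta_Q\ge0$ supported in $3Q$. By Lemma 1, $\|\zeta_Q\|_Q\le C\gamma_Q$, where $\gamma_Q=|\{t:Q\in\mathcal Q_t\}|$. Using the zero polynomial when $\ell_R\ge\ell_Q$, and Taylor's formula otherwise, we get
$$\operatorname{osc}_R^2\zeta\le C\sum_{Q:\,3Q\cap5R\ne\emptyset}\gamma_Q\min\{|Q|/|R|,\ (\ell_R/\ell_Q)^3\}.$$
This operator maps level $i$ to level $j$ with $L_q$ norm at most $C\min\{1,2^{-3(j-i)}\}$. By (13), $[\operatorname{osc}^2\zeta]\le C[\gamma]$.

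It remains to bound $\gamma_Q$. Put $\eta=40^d\operatorname{osc}^2_Q\phi$. By (9), $t_Q\le(\max_{3Q}P_Q+\eta)_+$, so $\gamma_Q\le\eta$ on $\mathcal D_0$. Any other cube has a parent $R$, with $3R\supset5Q$, and $\gamma_Q\le(t_Q-t_R)_+$.

Let $Q'\subset5Q$ be the cube of side $\ell_Q/2$ at a corner of $5Q$ maximizing $x\cdot\nabla P_Q(x_Q)$. Since $|Q'|-8^{-d}|Q|>8^{-d}|R|$, (9) gives $t_R\ge\min_{Q'}P_Q-\eta$. Expansion at $x_Q$ gives
$$\min_{Q'}P_Q-\max_{3Q}P_Q\ge s_1/2-5d\,s_2.$$
Hence $\gamma_Q\le o_Q+2\eta$, and Lemma 4 completes the proof. □

Fix a smooth non-decreasing $V$ which vanishes on $(-\infty,1/8]$, is the identity on $[1/4,4]$ and is constant on $[8,\infty)$. The next lemma is modelled on Maz'ya's smooth truncation of non-negative functions in $W^2_q$ (see [Adams *et al.* (1996)], Chapter 3).

**Lemma 6.** *Let $0\le u\in L_c^\infty$, $V_k=V(2^{-k}u)$ and $\lambda_Q=\sum_{k\in\mathbb Z}2^k\operatorname{osc}^2_QV_k$. Then $[\lambda]\le C[\operatorname{osc}^2u]$.*

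*Proof.* For a quadratic $P$ put $s=s_0+s_1+s_2$ and
$$F_Q(P)=s_1^3s^{-2}+s_2^{3/2}s^{-1/2},\qquad F_Q(0)=0.$$
This is a Lipschitz function of $(s_0,s_1,s_2)$, and it is at most $s$. Write $F_Q=F_Q(P_Q)$. Call $Q$ *flat* if $8d(s_1+s_2)\le s_0$ for $P_Q$. In that case $s_0/2\le|P_Q|\le3s_0/2$ on $5Q$. Let $S_Q=0$ on flat cubes and $S_Q=s$ on the others.

*Step 1: $\lambda_Q\le C(\operatorname{osc}^2_Qu+F_Q)$.* Since $\sum_k|V'(2^{-k}y)|\le C$, replacing $u$ by $P_Q$ changes $\lambda_Q$ by at most $C\operatorname{osc}_Q^2u$. If $P_Q=0$, nothing remains. If $Q$ is not flat, then $\sum_k2^kV(2^{-k}P_Q)\le C|P_Q|\le Cs\le CF_Q$ on $5Q$.

If $Q$ is flat, $V(2^{-k}P_Q)$ is constant on $5Q$ except for boundedly many $k$, all with $2^k\asymp s$. For these $k$, Taylor's formula and Young's inequality give
$$2^k\operatorname{osc}^2_QV(2^{-k}P_Q)\le C\big((s_1+s_2)^3s^{-2}+(s_1+s_2)s_2s^{-1}\big)\le CF_Q.$$

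*Step 2: $[S]\le C[\operatorname{osc}^2u]$.* Let $Q\in\mathcal D_j$ be non-flat. Let $R=Q^{(i_0)}$, where $i_0$ is fixed with $2^{i_0}\ge8d+3$. If $j\le i_0$, then $S_Q\le C\operatorname{osc}_R^2u$ by (8).

Otherwise, consider the ball of radius $\ell_Q$ whose centre is at distance $(8d+2)\ell_Q$ from $x_Q$ in the direction of $-\nabla P_Q(x_Q)$ (any direction if this vanishes). It lies in $5R$, and on it $P_Q\le-s_1+C_1s_2$, with $C_1=8d+(8d+3)^2$. By (8), the mean of $|u-P_Q|$ on this ball is at most $C\operatorname{osc}_R^2u$. Since $u\ge0$,
$$s_1\le C_1s_2+C\operatorname{osc}^2_Ru.$$
With $\Lambda=C_1+1$ this gives $s_2\le o_Q+C\operatorname{osc}_R^2u$. Therefore $S_Q\le C(o_Q+\operatorname{osc}_R^2u)$, and Lemma 4 applies.

*Step 3: $[F]\le C[\operatorname{osc}^2u]$.* Let $A=2^i$, $Q\in\mathcal D_j$ and $R=Q^{(i)}$, with $j>i$. If $R$ is not flat, then $F_Q(P_R)\le CS_R$. If $R$ is flat, the quantities belonging to $P_R$ satisfy
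$$s_1(Q)\le A^{-1}\big(s_1(R)+\sqrt d\,s_2(R)\big),\qquad s_2(Q)=A^{-2}s_2(R),\qquad s(Q)\ge s(R)/4,$$
so $F_Q(P_R)\le C_dA^{-3}F_R$. By (8),
$$F_Q\le C_dA^{-3}F_R+CS_R+C_A\operatorname{osc}_R^2u.$$
For $j\le i$ the last term alone suffices. The operator in the first term has norms at most $C_dA^{-\kappa}$, so the absorption rule applies for large $A$. □

We come to the main estimate. Its proof splits a non-negative test function into non-negative pieces, each of which is tested against its own element of $\mathcal K$.

**Lemma 7.** *Let $\alpha$ be locally integrable. Assume that $e\ge\alpha$ and $\|e\|_Z\le\tau$ for all $e\in\mathcal K$. Then, for non-negative $u,\mu\in L_c^\infty$,*
$$\int\alpha\mu\le C[\operatorname{osc}^2u]+C\sigma(\mu-u).$$

*Proof.* Take $V_k$ and $\lambda$ from Lemma 6. By Lemmas 3 and 6, it suffices to prove the inequality with $\operatorname{cost}(\lambda,T)$ in place of $[\operatorname{osc}^2u]$, for any $T$ of finite cost.

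*Step 1: discarding cubes.* Let $J_j$ be convolution with $2^{jd}\Xi(2^j\cdot)$, where $\Xi\in C_0^\infty([-\frac12,\frac12]^d)$ reproduces quadratics, and let $J_{-1}=0$. For $Q\in\mathcal D_j$ put $\delta_{Qk}=\chi_Q(J_j-J_{j-1})V_k$. Then $V_k=\sum_j\sum_{Q\in\mathcal D_j}\delta_{Qk}$ a.e., and
$$\|\delta_{Qk}\|_Q\le C\operatorname{osc}^2_QV_k\le C.\tag{15}$$
The series $\tilde V_k=\sum_{Q\in T}\delta_{Qk}$ converges absolutely a.e., because the cost is finite. By (15),
$$\Theta:=|\mu-u|+\sum_k2^k|V_k-\tilde V_k|\le|\mu-u|+CD.\tag{16}$$

*Step 2: restoring positivity.* Choose a smooth $G$ with $G(0)=0$, with $G'\ge0$ supported in $[\frac12,2]$, and with $\sum_kG'(2^{-k}y)=1$ for $y>0$. Then $G$ is 1-Lipschitz, $G\circ V=G$ and $\sum_k2^kG(2^{-k}y)=y_+$. Put $U_k=2^kG(\tilde V_k)$ and $U=\sum_kU_k$. These functions have supports in one compact set, $U_k=0$ for large $k$, and
$$0\le U_k\le2^kG(2),\qquad|U_k-2^kG(2^{-k}u)|\le\Theta,\qquad|\mu-U|\le\Theta.$$

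We estimate $\int eU_k$ by the telescoping argument of [Meyer (1981)]. Let $\tilde V_{kj}$ be the partial sum of $\tilde V_k$ up to level $j$, with $\tilde V_{k,-1}=0$. By (15), $|\partial^\nu\tilde V_{kj}|\le C2^{j|\nu|}$ for $1\le|\nu|\le M$. Moreover,
$$G(\tilde V_{kj})-G(\tilde V_{k,j-1})=G_{kj}\sum_{Q\in T\cap\mathcal D_j}\delta_{Qk},\qquad G_{kj}=\int_0^1G'\big(t\tilde V_{kj}+(1-t)\tilde V_{k,j-1}\big)\,dt.$$
The chain rule gives $\|G_{kj}\|_Q\le C$ for $Q\in\mathcal D_j$. By (7) and dominated convergence, every $e\in\mathcal K$ satisfies
$$\int eU_k\le A_k:=C\tau\sum_{Q\in T}\ell_Q^{d-a}2^k\operatorname{osc}_Q^2V_k,\qquad\text{and}\quad\sum_kA_k\le C\operatorname{cost}(\lambda,T).\tag{17}$$

*Step 3: splitting $\mu$.* Let $y=(U-\mu)_+$, so that $y\le\min\{U,\Theta\}$. Put
$$y_k=\min\Big\{y,\sum_{i\le k}U_i\Big\}-\min\Big\{y,\sum_{i<k}U_i\Big\},\qquad\psi_k=2^kG\big(2^{-k}(\mu-U)\big)-y_k.$$
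Then $0\le y_k\le U_k$ and $\sum y_k=y$. Hence $\mu_k=U_k+\psi_k$ is non-negative, $\sum\mu_k=\mu$, and $|\psi_k|\le C2^k$.

We claim that $\psi_k=0$ unless $\Theta>c2^k$. For the first term of $\psi_k$ this is clear. If $y_k>0$, then $\tilde V_k>1/2$ and $\sum_{i<k}U_i<\Theta$. There are two cases.

- If $u\le2^{k-2}$, then $V_k\le1/4$, so $\Theta>2^{k-2}$.
- If $u>2^{k-2}$, then $\Theta>U_{k-3}\ge2^{k-3}G(2)-\Theta$.

This proves the claim. Consequently, for every $e\in\mathcal K$,
$$\int\alpha\mu_k\le\int e\mu_k\le A_k+C2^kK(|\{\Theta>c2^k\}|,e).$$
Taking the infimum over $e$ for each $k$ and summing gives $\int\alpha\mu\le\sum A_k+C\sigma(\Theta)$. Now apply (16) and (17). □

### 4.2 Proofs of main results

*Proof of Theorem 1. Step 1: centring.* Let $\mathcal K=\mathcal S-g$ and fix $e_0\in\mathcal K$. By Lemma 2 and the minimax principle (A4), there is $z$ with $K(\cdot,z)\le C\Psi$ and
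$$\int(e_0-z)\phi\le C\tau\|\phi\|_{B^a_{11}},\qquad\phi\in C_0^\infty.$$
For every $f\in\mathcal S$ it follows that $\|g+z-f\|_Z\le C\tau$ and $K(\cdot,g+z-f)\le CK(\cdot,g-f)$. Replace $g$ by $g+z$ and $\tau$ by $C\tau$, and redefine $\mathcal K$ and $\Psi$ accordingly. We may thus assume that $\|e\|_Z\le\tau$ on $\mathcal K$.

*Step 2: imposing the bounds.* We seek $e^*$ with
$$v\le g+e^*\le w,\qquad K(\cdot,e^*)\le C\Psi,\qquad\|e^*\|_{X_{\theta p}}\le C_{\theta p}\tau^\theta I_p^{1-\theta}\tag{18}$$
for all admissible pairs. The distance from $g(x)$ to $[v(x),w(x)]$ is at most $|e(x)|$ for each $e\in\mathcal K$. So $e^*=0$ will do if $\Psi\equiv0$.

Otherwise, let $\phi\in C_0^\infty$ have $[\operatorname{osc}^m\phi]<\infty$. Let $0\le\mu^1,\mu^2\in L_c^\infty$, where $\mu^2=0$ if $m=2$, and put $\mu=\mu^1-\mu^2$. We claim that
$$\int(v-g)\mu^1-\int(w-g)\mu^2-C[\operatorname{osc}^m\phi]\le C\sigma(\mu-\phi).\tag{19}$$

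If $m=2$, apply Lemma 5(B) to $-\phi$ and put $u=\phi+\zeta\ge0$. Since $\mu\ge0$, we have $\phi_-\le|\mu-\phi|$, and hence $\sigma(\mu-u)\le C\sigma(\mu-\phi)$. Lemma 7 with $\alpha=v-g$ gives (19).

If $m=1$, replacing $(\mu^1,\mu^2)$ by $(\mu_+,\mu_-)$ does not decrease the left side, because $v\le w$. Apply Lemma 7 to $(\mathcal K,\,v-g,\,\phi_+,\,\mu_+)$ and to $(-\mathcal K,\,g-w,\,\phi_-,\,\mu_-)$. Then (19) follows from Lemma 5(A) and $|\mu_\pm-\phi_\pm|\le|\mu-\phi|$.

The left side of (19) is concave in $(\phi,\mu^1,\mu^2)$. By (A4), there is one $e^*$ with $K(\cdot,e^*)\le C\Psi$ such that this left side never exceeds $\int e^*(\mu-\phi)$. Taking $\phi=0$ gives the bounds in (18). Taking $\mu^1=\mu^2=0$ and using (A2) gives
$$\int e^*\phi\le C[\operatorname{osc}^m\phi]\le C_{\theta p}\tau^\theta I_p^{1-\theta}\|\phi\|_{B^b_{q\bar q}}.$$
By duality, (18) holds.

*Step 3.* Put $h=g+e^*$. For $f\in\mathcal S$ we have $h-f=e^*-e$, where $e=f-g\in\mathcal K$. Thus $K(\cdot,h-f)\le CK(\cdot,e)$, which implies (1) by (A3). Inequality (2) follows from (18), (11), and (A1) applied to $e$. □

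*Proof of Theorem 2.* If $\mathcal S$ is empty, replace it by a fixed one-point subset of $\mathcal F$. Let $h$ be given by Theorem 1 with $g=\hat f$.

The function $h$ can be chosen measurably. In Steps 1 and 2 it suffices to impose the inequalities for rational $t$ and for $\phi$ in a countable dense subset of $C_0^\infty$. Each step then asks for a solution of countably many Borel conditions. Their parameters $\Psi(t)$ and $[\operatorname{osc}^m\phi]$ are obtained by taking infima of Borel functions, so they are universally measurable. By (A5) we can select $e_0$, $z$ and $e^*$ in turn.

Put $f'=f$ if $f\in\mathcal S$, and otherwise let $f'$ be any element of $\mathcal S$. Then
$$\|\hat f-f'\|_p\le Y_p:=\|\hat f-f\|_p+\Delta_p1_{f\notin\mathcal S}.$$
Theorem 1 and the embedding $L_r\hookrightarrow X_{\theta p}$ give
$$\|h-f\|_p\le CY_p,\qquad\|h-f\|_{X_{\theta p}}\le C_{\theta p}\big(\tau^\theta Y_p^{1-\theta}+\Delta_r1_{f\notin\mathcal S}\big).$$
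Set $\hat f_\varepsilon^\sharp=\Phi_\varepsilon*h$. Convolution with $\Phi_\varepsilon$ preserves constant bounds and does not increase these norms. Also $\|f-\Phi_\varepsilon*f\|_p\le\frac12\omega_2(f;\varepsilon)_p$ for every $p$ ([Dechevsky *et al.* (1999)], Lemma 0.5). Take expectations and use $EY_p^{\rho(1-\theta)}\le(EY_p^\rho)^{1-\theta}$. □

*Proof of Theorem 3.* The constraint will force a bump into $h-g$. Its $m$-th moment can be cancelled in only two places, one too expensive in $L_{p_1}$ and the other in $L_{p_2}$.

*Step 1: two profiles.* Fix $0\le\zeta\in C_0^\infty(1,2)$ with integral one. For $0<\ell<1$ choose $\xi_0,\xi_2\in C_0^\infty(0,\ell)$ having the same moments as $\zeta$ up to orders $m-1$ and $M$, respectively. By scaling we can arrange that $\|\xi_0\|_{p_1}\le C\ell^{1-m-1/p_1'}$.

Choose $\gamma$ with $1/p_1'<\gamma<1/p_2'$, and distinct points $y_0,\dots,y_M\in(1,2)$. For large $L$ put $\delta=L^{-m/\gamma}$ and
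$$\xi_1(x)=\sum_{i=0}^Mc_i\,\delta^{-1}\zeta\big((x-Ly_i)/\delta\big).$$
The $c_i$ are chosen so that $\xi_1$ has the moments of $\zeta-\xi_0$ up to order $M$. In the variable $x/L$, the matrix of this system tends to a Vandermonde matrix. Its right side is $O_\ell(L^{-m})$, since the moments of order below $m$ vanish. Hence
$$\|\xi_1\|_{p_1}\le C_\ell L^{-m}\delta^{-1/p_1'}\to0\qquad(L\to\infty).$$
The support $J\subset(L,2L)$ of $\xi_1$ has measure at most $(M+1)\delta$.

Put $E_1=\zeta-\xi_0-\xi_1$ and $E_2=\zeta-\xi_2$. Both have vanishing moments up to order $M$. By taking first $\ell$ small and then $L$ large, we can make
$$\vartheta=\ell^{m+1/p_1'}\|E_1\|_{p_1}+L^m\delta^{1/p_2'}\|E_2\|_{p_2}$$
as small as we please.

*Step 2: the example.* Write $x=(x_1,x')$. Fix a non-zero $\chi\in C_0^\infty((-1,1)^{d-1})$ with $0\le\chi\le1$, taking $\chi=1$ if $d=1$. For small $t>0$ let
$$e_i(x)=\eta E_i(x_1/t)\chi(x'),$$
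where $\eta>0$ is such that $|e_i|\le1/2$. Put $g=-\min\{e_1,e_2\}$ if $m=2$. If $m=1$, add to this the indicator of $(-1,0)\times(-1,1)^{d-1}$. Then $f_i=g+e_i$ takes values in $[0,1]$.

The Littlewood–Paley blocks of $e_i$ are bounded by $C\eta\min\{1,(2^jt)^M\}$. With constants independent of $t$, we therefore have
$$\|f_1-f_2\|_Z^\theta\,\|e_2\|_p^{1-\theta}\le C\eta\,t^{b+1/r}.\tag{20}$$

Suppose that $h\in\mathcal C$ satisfies (5). Then $e=h-g$ has $\|e\|_{p_i}\le(C_0+1)\|e_i\|_{p_i}$. Let $\varphi=x_1^m\omega(x_1)\chi(x')$, where $\omega\in C_0^\infty(-1,1)$, $0\le\omega\le1$ and $\omega=1$ on $[0,2Lt]$.

For $x_1<0$ the constraints give $e\varphi\ge0$. For $x_1>0$ they give $e\ge\eta\zeta(x_1/t)\chi$, except where $x_1/t\in(0,\ell)$ or $x_1/t\in J$. On these two sets use Hölder's inequality with $p_1$ and $p_2$, respectively. This yields
$$\int e\varphi\ge\eta\,t^{m+1}\Big(\int\chi^2-C(C_0+1)\vartheta\Big),$$
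with $C$ independent of $\ell$ and $L$. Fix $\ell$ and $L$ so that the bracket is positive. Since $\int e_2\varphi=0$, (5) and (20) give
$$c\,t^{m+1}\le t^{b+1/r}\|\varphi\|_{B^b_{q\bar q}},\tag{21}$$
with $c>0$ independent of $t$ and $\omega$. If $b+1/r>m+1$, this fails as $t\to0$ with $\omega$ fixed.

*Step 3: the boundary case.* Here $b=m+1/q$ and $\bar q=q>1$. Fix a cut-off $\omega_0$ as above, equal to one on $[-\frac12,\frac12]$. Take $\omega=n^{-1}\sum_{i=1}^n\omega_0(2^i\cdot)$, with $n$ the largest integer for which $2^{-n-1}\ge2Lt$.

The functions $\varphi_i=x_1^m\omega_0(2^ix_1)\chi$ satisfy $\|\partial^\nu\varphi_i\|_q\le C2^{i(|\nu|-b)}$ for $|\nu|\le4$. Hence
$$2^{jb}\omega_4(\varphi_i;2^{-j})_q\le C\min\{2^{(j-i)b},\,2^{-(j-i)(4-b)}\}.$$
Young's inequality for sequences gives $\|\varphi\|_{B^b_{qq}}\le Cn^{1/q-1}$. This tends to zero with $t$, contradicting (21). □

### 4.3 Proofs of corollaries

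*Proof of Corollaries 1 and 2.* Take a compactly supported orthonormal wavelet basis of regularity greater than $d/2$, including the scaling functions at level zero. The norm of $Z$ is equivalent to the supremum of the absolute coefficients [Meyer (1992)].

Put $t_N=A(\ln N/N)^{1/2}$. Let $\mathcal S$ consist of the members of the model class whose coefficients are within $t_N$ of the empirical ones, for all wavelets meeting $[0,1]^d$ with $2^{jd}\le N/\ln N$. At finer levels every member of the class has coefficients at most $CB2^{-jd/2}\le Ct_N$. So $\mathcal S$ has $Z$-diameter at most $Ct_N$.

There are $O(N)$ conditions. Bernstein's inequality, or the Gaussian tail bound, gives $\pi\le CN^{-\rho}$ for $A$ large. Since $\Delta_p\le2B$, Theorem 2 yields (3) and (6) for $\hat f^\sharp_\varepsilon$. This proves Corollary 2.

For densities, take $0\le\chi\in C_0^\infty$ equal to one on $[0,1]^d$, and put $I=\int\chi\hat f^\sharp_\varepsilon$. Let $\tilde f=\chi\hat f_\varepsilon^\sharp/I$ if $I\ge1/2$, and let $\tilde f$ be a fixed density in $C_0^\infty$ otherwise. In each norm considered, multiplication by $\chi$ is bounded, $\|f\|\le C$, and $|I-1|\le C\|\hat f^\sharp_\varepsilon-f\|$. Hence $\|\tilde f-f\|\le C\|\hat f_\varepsilon^\sharp-f\|$ in both cases. □

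*Proof of Corollary 3.* Members of $\mathcal W$ are uniformly Hölder continuous and compactly supported, so the moduli of smoothness are exponentially small in $N$. This gives (A). Since $b=\theta d/2$ and $1/r=(1-\theta)/p$,
$$\theta/2+(1-\theta)\gamma(0,p)=\gamma(b,r),$$
which gives (B).

For (C), the pair $(3/d,1)$ is admissible and has $b=3/2$. Call its space $X$, and let $e=\tilde f-f$. Take a 1-Lipschitz function vanishing at the origin, cut it off outside a fixed neighbourhood of the supports, and mollify it at scale $\delta\le1$. Kantorovich duality then gives
$$W_1\le C(\delta\|e\|_1+\delta^{-1/2}\|e\|_X).$$
Together with $W_1\le C\|e\|_1$, this yields $W_1\le C\|e\|_1^{1/3}\|e\|_X^{2/3}$. By Hölder's inequality, (A) and (6),
$$EW_1^\rho\le C(\ln N/N)^{\rho/d}R_1^{1-2/d},$$
which is the stated rate. □

## 5 Remarks

The limit on $b$ comes from asking for the bounds and for several exponents together. Without bounds, Step 1 of the proof of Theorem 1 and (A1) give (1) and (2) for all pairs. For a single $p$, a nearest point of $\mathcal S$ to $g$, when one exists, does the same for all $\theta$.

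Dechevsky and MacGibbon observed that two bounds are harder to handle than one. Theorems 1 and 3 measure the difference in the present problem: it is exactly one order of smoothness in the loss.

The proof gives $K(\cdot,h-f)\le CK(\cdot,g-f)$. Hence (1) also holds in every Orlicz norm.

The result has the following limitations.

- The function $h$ solves two convex feasibility problems. We give no algorithm for them and no numerical value for $C$.
- The line $b=m+1-1/r$ is undecided when $\theta=1$ or $p\in\{1,\infty\}$.
- Theorem 3 shows that the transfer inequality is sharp. It is not a minimax lower bound in the models of Section 3.
- We do not claim that the logarithmic factor in (6) is necessary.

## Appendix 0. Preliminaries and notation

All spaces are over $\mathbb R^d$. We write $\|\cdot\|_p$ for the $L_p$ norm, $p'$ for the conjugate exponent, and $x_\pm=\max\{\pm x,0\}$. We use the conventions $0\cdot\infty=0$ and $0^0=\infty^0=1$. The space $L_c^\infty$ consists of bounded functions of compact support. Borel sets of functions refer to the topology of $L_{1,\mathrm{loc}}$.

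The modulus of smoothness of order $n$ in $L_p$ is $\omega_n(f;\delta)_p$. The kernel $\Phi\ge0$ is smooth, even, supported in the unit ball and of integral one, and $\Phi_\varepsilon=\varepsilon^{-d}\Phi(\cdot/\varepsilon)$. The $K$-functional of $(L_1,L_\infty)$ is
$$K(t,e)=\sup_{|A|\le t}\int_A|e|.$$
For $q,\bar q\in[1,\infty)$, $C_0^\infty$ is dense in $B^b_{q\bar q}$, whose dual is $B^{-b}_{q'\bar q'}$ [Triebel (1983)].

**(A1)** For all $(\theta,p)$, $\|e\|_{X_{\theta p}}\le C_{\theta p}\|e\|_Z^\theta\|e\|_p^{1-\theta}$ (cf. [Gérard *et al.* (1997)]). If $p=1$ or $r=\infty$, this is Hölder's inequality on each Littlewood–Paley block. Otherwise, bound the $j$-th block by $C\min\{2^{ja}\|e\|_Z,\mathcal Me\}$, where $\mathcal M$ is the Hardy–Littlewood operator. Then sum over $j$ and use the maximal theorem.

**(A2)** By the Whitney–Brudnyi inequality, $\|\sum_{Q\in\mathcal D_j}(\operatorname{osc}^n_Q\phi)1_Q\|_q$ is at most $C\omega_{n+1}(\phi;2^{-j})_q$ for $j\ge1$, and at most $C\|\phi\|_q$ for $j=0$. For $0<b<n+1$, the $\ell_{\bar q}$ norm of these numbers with weights $2^{jb}$ is thus at most $C\|\phi\|_{B^b_{q\bar q}}$. Any fixed dilate may replace $5Q$. See [Triebel (1992)], Section 3.5.

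**(A3)** If $K(\cdot,e)\le K(\cdot,e')$, then $\|e\|_p\le\|e'\|_p$ for all $p$. For concave non-decreasing $\Psi$ with $\Psi(0+)=0$,
$$\sigma(\psi)=\int_0^\infty\psi^*\Psi'=\sup\Big\{\int|e\psi|:\ K(\cdot,e)\le\Psi\Big\},$$
where $\psi^*$ is the decreasing rearrangement. See [Bennett *et al.* (1988)], Chapter 2.

**(A4)** Let $y\mapsto\psi_y\in L_c^\infty$ be affine on a convex set. Let $\mathcal L$ be real and concave there, with $\mathcal L(y)\le C\sigma(\psi_y)$. Then some $e$ with $K(\cdot,e)\le C\Psi$ satisfies $\mathcal L(y)\le\int e\psi_y$ for all $y$.

Indeed, $\{e:K(\cdot,e)\le C\Psi\}$ is convex. By the Dunford–Pettis theorem it is compact in the weak topology defined by $L^\infty_c$. Apply (A3) and the minimax theorem of [Fan (1953)] to $\mathcal L(y)-\int e\psi_y$.

**(A5)** In standard Borel spaces, the infimum of a Borel function over the sections of a Borel set is universally measurable. A Borel set has a universally measurable selection over its projection (Jankov–von Neumann). Universally measurable maps are closed under composition. See [Bertsekas *et al.* (1978)], Chapter 7.

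## References

[Adams *et al.* (1996)] D. R. Adams, L. I. Hedberg. *Function spaces and potential theory.* Springer, 1996.

[Bennett *et al.* (1988)] C. Bennett, R. Sharpley. *Interpolation of operators.* Academic Press, 1988.

[Bertsekas *et al.* (1978)] D. P. Bertsekas, S. E. Shreve. *Stochastic optimal control: the discrete time case.* Academic Press, 1978.

[Bickel *et al.* (2003)] P. J. Bickel, Y. Ritov. *Nonparametric estimators which can be "plugged-in".* Ann. Statist., **31**, (2003).

[Bourdaud *et al.* (1991)] G. Bourdaud, Y. Meyer. *Fonctions qui opèrent sur les espaces de Sobolev.* J. Funct. Anal., **97**, (1991).

[Chen *et al.* (2021)] X. Chen, V. Chernozhukov, I. Fernández-Val, S. Kostyshak, Y. Luo. *Shape-enforcing operators for generic point and interval estimators of functions.* J. Mach. Learn. Res., **22**, (2021).

[Dechevsky *et al.* (1999)] L. Dechevsky, B. MacGibbon. *Asymptotically minimax non-parametric function estimation with positivity constraints I.* Cahier du GERAD G-99-24, 1999.

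[Dechevsky *et al.* (2009)] L. Dechevsky, B. MacGibbon. *Asymptotically minimax non-parametric function estimation with positivity constraints: the general case of variable order constraints.* Cahier du GERAD G-2009-72, 2009.

[Delyon *et al.* (1996)] B. Delyon, A. Juditsky. *On minimax wavelet estimators.* Appl. Comput. Harmon. Anal., **3**, (1996).

[Fan (1953)] K. Fan. *Minimax theorems.* Proc. Nat. Acad. Sci. USA, **39**, (1953).

[Gajek (1986)] L. Gajek. *On improving density estimators which are not bona fide functions.* Ann. Statist., **14**, (1986).

[Gérard *et al.* (1997)] P. Gérard, Y. Meyer, F. Oru. *Inégalités de Sobolev précisées.* Séminaire EDP, École Polytechnique, 1996–1997.

[Glad *et al.* (2003)] I. K. Glad, N. L. Hjort, N. G. Ushakov. *Correction of density estimators that are not densities.* Scand. J. Statist., **30**, (2003).

[Harvey *et al.* (1970)] R. Harvey, J. Polking. *Removable singularities of solutions of linear partial differential equations.* Acta Math., **125**, (1970).

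[Kirisits *et al.* (2018)] C. Kirisits, O. Scherzer, E. Setterqvist. *Invariant φ-minimal sets and total variation denoising on graphs.* arXiv:1807.10514.

[Kruglyak *et al.* (2016)] N. Kruglyak, E. Setterqvist. *Discrete taut strings and real interpolation.* J. Funct. Anal., **270**, (2016).

[Lepski *et al.* (1997)] O. V. Lepski, E. Mammen, V. G. Spokoiny. *Optimal spatial adaptation to inhomogeneous smoothness.* Ann. Statist., **25**, (1997).

[Meyer (1981)] Y. Meyer. *Remarques sur un théorème de J.-M. Bony.* Rend. Circ. Mat. Palermo, Suppl. **1**, (1981).

[Meyer (1992)] Y. Meyer. *Wavelets and operators.* Cambridge Univ. Press, 1992.

[Niles-Weed *et al.* (2022)] J. Niles-Weed, Q. Berthet. *Minimax estimation of smooth densities in Wasserstein distance.* Ann. Statist., **50**, (2022).

[Oswald (1992)] P. Oswald. *On the boundedness of the mapping $f\to|f|$ in Besov spaces.* Comment. Math. Univ. Carolin., **33**, (1992).

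[Ponce *et al.* (2018)] A. C. Ponce, D. Spector. *A decomposition by non-negative functions in the Sobolev space $W^{k,1}$.* arXiv:1807.05221.

[Strömberg (1979)] J.-O. Strömberg. *Bounded mean oscillation with Orlicz norms and duality of Hardy spaces.* Indiana Univ. Math. J., **28**, (1979).

[Triebel (1983)] H. Triebel. *Theory of function spaces.* Birkhäuser, 1983.

[Triebel (1992)] H. Triebel. *Theory of function spaces II.* Birkhäuser, 1992.

[Uppal *et al.* (2019)] A. Uppal, S. Singh, B. Póczos. *Nonparametric density estimation and convergence of GANs under Besov IPM losses.* NeurIPS 2019; arXiv:1902.03511.
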